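# Sharp Exponents for the Effective Sample Size in Distribution Free Learning with Exponentially Mixing Binary Inputs

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies distribution free learning on $\{0,1\}^d$ from a stationary sequence, not necessarily Markov, whose strong mixing coefficients satisfy $\alpha(\ell)\le\bar\alpha e^{-\gamma\ell^\beta}$ with $0<\beta\le1$. Let $n$ lie between two positive powers of $d$, and let the sample size $m$ be at most polynomial in $d$. For bounded outputs and bounded hypothesis sets of pseudo-dimension at most $n$ that contain the regressor, the worst-case error of least squares is**

$$\mathrm E\,\|f_\rho-f_{\mathbf z}\|^2_{L^2(\rho_X)}=d^{\,o(1)}\min\Big\{1,\ \frac{n\,d^{1/\beta}}{m}\Big\}.$$

**For a suitable such set, every estimator needs $n\,d^{1/\beta-o(1)}$ observations to reach a fixed small error, even without noise. The lower bounds rest on a mixing sequence of vectors over the field with $2^k$ elements in which any $\lfloor k^{1/\beta}/\ln^6k\rfloor$ consecutive terms span at most $\ln^4k$ dimensions.**

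## I. Introduction

A common way to extend a theorem of learning theory to dependent data is to replace the number of observations $m$ by a smaller effective number. Kurdila and Xu [13] do this for exponentially strongly mixing observations, using the value $a\asymp m^{\beta/(\beta+1)}$ of Modha and Masry [17]. It is natural to ask how large the effective number can be made, and whether any loss is forced by the data rather than by the proof.

We answer this question for inputs with $d$ binary coordinates, when the dimension of a hypothesis set means its pseudo-dimension. The effective number is $m/d^{1/\beta+o(1)}$. The lower bound is the main contribution. It shows that the loss multiplies the dimension of the hypothesis set, although the mixing constants stay fixed.

### A. Learning Theory: The Least Squares Problem

Let $X$ be compact and $Y=[-1,1]$. We observe $\mathbf z=\{(x_t,y_t)\}_{t=1}^m$, $m\ge2$, from a stationary sequence with marginal law $\rho$. The regressor is $f_\rho(x)=\mathrm E(y\mid x)$, and $\|\cdot\|$ is the norm of $L^2(\rho_X)$. A hypothesis set is a compact set $\mathscr H\subset C(X)$ of functions with values in $Y$. A least squares estimator $f_{\mathbf z}$ is a measurable minimizer over $\mathscr H$ of

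$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{t=1}^m(f(x_t)-y_t)^2 .$$

### B. Two Measures of Complexity for IID Measurements

Cucker and Smale [6] bound the error of $f_{\mathbf z}$ through the covering number $\mathscr N(\mathscr H,\varepsilon)$ in $C(X)$. DeVore, Kerkyacharian, Picard and Temlyakov [9] obtain the rate $m^{-r/(2r+1)}$, up to logarithms, for priors whose Kolmogorov widths or entropy numbers decay like $n^{-r}$.

The second measure is the *pseudo-dimension*, which is the VC dimension of the subgraphs of the members of $\mathscr H$. For a linear space it equals the dimension. For pseudo-dimension $n$ and IID data, the variance term of least squares is $O(n\ln m/m)$, whatever $X$ may be [10].

### C. Earlier Work on Dependent Measurement Processes

The theorems of [13] are stated for Markov chains. Their argument uses only the inequality of [17], which holds for all stationary sequences with the given mixing rate. We work in this larger class, as do the oracle inequalities of [11].

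Sharper inequalities are due to Merlevède, Peligrad and Rio. For $\beta=1$ they lose only logarithms against $\ln\mathscr N$ [15]; see [8] for a recent theory based on bracketing. For $\beta<1$, a union bound in [16] requires $m\gtrsim(\ln\mathscr N)^{1/\beta}$. On $\{0,1\}^d$ this can be of order $(nd)^{1/\beta}$.

Under absolute regularity, blocks can be coupled to independent blocks at a cost that does not involve $d$ [20], [7]. Ziemann and Tu [21] remove the loss altogether under further hypotheses. VC classes obey a uniform law of large numbers under ergodicity alone, but with no rate [1]. The lower bounds of [18] show a loss proportional to the mixing time of a Markov chain. In our examples $\alpha(1)$ is already smaller than any negative power of $d$. We know of no earlier lower bound showing that the product $n\,d^{1/\beta}$ is necessary.

### D. Results in this Paper

Fix $\bar\alpha,\gamma>0$ and $0<\beta\le1$. Call a sequence *admissible* if it is stationary and

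$$\alpha(\ell)\le\bar\alpha e^{-\gamma\ell^\beta},\qquad \ell\ge1. \tag{1}$$

Constants may depend on $\bar\alpha,\gamma,\beta$.

**Theorem 1:** Fix $A\ge1$ and $0<\eta\le1/2$. Let $d$ be sufficiently large, $X=\{0,1\}^d$, $d^{1/A}\le n\le d^A$, and $m_0=\lceil n\,d^{1/\beta-\eta}\rceil$. Each of the following holds for some finite hypothesis set $\mathscr H$ with pseudo-dimension at most $n$ and $\ln|\mathscr H|\le nd$.

(a) For every $m\le m_0$ and every estimator $\hat f$, there is an admissible sequence with $f_\rho\in\mathscr H$ and $y_t=f_\rho(x_t)$ for which
$$\mathrm E\|f_\rho-\hat f\|^2\ge1/5 .$$

(b) Given $m_0\le m\le e^{\sqrt d}$, on which $\mathscr H$ may depend, there is an admissible sequence with $f_\rho=0\in\mathscr H$ for which every least squares estimator satisfies
$$\mathrm E\|f_\rho-f_{\mathbf z}\|^2\ge \frac{m_0}{32m}.$$

The corresponding upper bounds use standard tools. Part (a) below combines the IID theory with the coupling of finitely valued mixing variables [3], [4]. Part (b) uses martingale approximation.

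**Theorem 2:** Let the observations be admissible, and put $\mathcal A=\inf_{f\in\mathscr H}\|f-f_\rho\|^2$.

(a) If $X=\{0,1\}^d$ and $\mathscr H$ has pseudo-dimension at most $n$, where $n\ge1$, then
$$\mathrm E\|f_\rho-f_{\mathbf z}\|^2\le2\mathcal A+C(d+\ln m)^{1/\beta}\,\frac{n\ln m}{m}. \tag{2}$$

(b) If $X$ is any compact set and $\mathscr H$ lies in a linear space of dimension $p\ge1$, then for every $\varepsilon>0$,
$$\mathrm E\|f_\rho-f_{\mathbf z}\|^2\le2\mathcal A+C\varepsilon+C(\ln pm)^{1/\beta}\,\frac{1+\ln\mathscr N(\mathscr H,\varepsilon)}{m}. \tag{3}$$

Since $\eta$ is arbitrary, Theorems 1 and 2(a) give the formula in the abstract. The value $m/d^{1/\beta}$ has the order of $a$ when $d\asymp a$. For bounds in terms of pseudo-dimension, $a$ can therefore be improved when $d$ is polynomially smaller than $a$, and it is too large when $d$ is polynomially larger.

For the balls in linear spaces used in [13], inequality (3) gives the IID rate up to logarithms. Theorem 1 with $p=2^d$ shows that, for general hypothesis sets, the exponent $1/\beta$ in (3) cannot be lowered below $1/\beta-1$. It also has a consequence for a fixed prior.

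**Corollary 1:** Let $\beta<1$, $0<r<s$ and $\kappa>\big(\frac1r+\frac{1-\beta}{\beta s}\big)^{-1}$. On the Cantor set $X$ there is a compact prior $\Theta\subset C(X)$ with
$$\ln\mathscr N(\Theta,\varepsilon)\le C\varepsilon^{-1/r},\qquad d_p(\Theta,C(X))\le C(\ln p)^{-s}\quad(p\ge2),$$
where $d_p$ is the Kolmogorov width, and with the following property. For every $m$ and every estimator, some noise-free admissible sequence with $f_\rho\in\Theta$ has $\mathrm E\|f_\rho-\hat f\|\ge cm^{-\kappa}$. Here $c,C$ also depend on $r,s,\kappa$.

Thus the IID exponent $r/(2r+1)$ can be unattainable whenever $r<s<(1-\beta)/(2\beta)$.

The lower bounds have three limitations. The examples are functions of finite-state Markov chains, and we make no claim for observations that are themselves Markov. The hypothesis sets contain the regressor but are not convex. Finally, the exponent is sharp for pseudo-dimension, while a gap of one factor of $\ln p$ remains in (3).

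## II. Measurement Process

For a stationary sequence $\{z_t\}_{t\in\mathbb Z}$, the coefficient $\alpha(\ell)$ is the supremum of $|\mathrm P(D\cap D')-\mathrm P(D)\mathrm P(D')|$ over $D\in\sigma(z_t:t\le0)$ and $D'\in\sigma(z_t:t\ge\ell)$. Applying a fixed function to each term does not increase $\alpha(\ell)$. Neither does adjoining an independent IID sequence, as one sees by conditioning on that sequence.

All our examples come from the following process by these two operations.

**Theorem 3:** Let $k$ be sufficiently large, let $F$ be the field with $q=2^k$ elements, and put $T=\lfloor k^{1/\beta}/\ln^6k\rfloor$. For every $\nu\ge1$ there is an admissible sequence $\{u_t\}$, with each $u_t$ uniform on $F^\nu$, in which any $T$ consecutive terms span a subspace of dimension at most $\ln^4k$.

The process keeps a short list of vectors. At each step it outputs a random combination of an initial segment of the list and moves that output to the front. This is a variant of the finite-field move-to-front chain of Brown [5].

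The difficulty lies in scheduling the lengths of the segments. Long segments must be used regularly, or the past and the future will identify a common subspace. A periodic schedule, however, would reveal its phase to both. We use a schedule that is regular but is computed from a bounded window of IID variables. Its building block is the next lemma, which adapts the coloring method of Linial [14] and the ruling sets of [2].

**Lemma 1:** Let $S,b\ge1$ be integers with $2^b\ge9Sk$. There is a random set $\mathcal Q\subset\mathbb Z$, obtained by a shift-invariant rule from a finitely valued IID sequence, with these properties:

- Distinct points of $\mathcal Q$ are more than $S$ apart.
- The event $\{t\in\mathcal Q\}$ depends only on the variables at times in $[t-2(b+1)S,\,t]$.
- A given interval of $2bS+1$ integers misses $\mathcal Q$ with probability at most $1/q$.

## III. Proofs

*Proof of Lemma 1:* Give each time a random subset of $\{0,1\}^b$, including each word independently with probability $1/(2S+1)$. Call $t$ *active* if it has a word that no other time within distance $S$ has. The first such word is its color. A given word qualifies with probability at least $1/(9S)$, so $t$ is inactive with probability at most $e^{-k}\le1/q$. Active times within distance $S$ have different colors.

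Now perform $b$ rounds. In round $i$, simultaneously deactivate every active time whose color has $i$th bit $1$ and which is within $S$ of an active time whose color has $i$th bit $0$.

No two survivors are within distance $S$, since their colors would differ in some bit. A time that causes a deactivation survives that round, so every initially active time is within $bS$ of a survivor. Survival of $t$ depends only on the variables within $(b+1)S$ of $t$. Let $\mathcal Q$ be the set of survivors, shifted right by $(b+1)S$. ■

*Proof of Theorem 3:* The first two steps construct the sequence. The next two bound $\alpha(1)$, and the last treats large lags.

**Step (1): The schedule.** Put
$$b=\lceil(2+1/\beta)\log_2k\rceil,\qquad T_j=(6b)^j,\qquad B=61b^2 .$$
Let $L$ be least with $T_L\ge2T$, and put $K=LB$. For large $k$ we have $L\le b$, $T_L\le12bT$ and $2^b\ge9T_Lk$.

Take independent sets $\mathcal Q_1,\dots,\mathcal Q_L$ from Lemma 1, with $S=T_j$ for $\mathcal Q_j$. Let $\omega_t$ collect their IID variables at time $t$. Put $\mathcal P_0=\mathbb Z$. For each $s\in\mathcal Q_j$, place in $\mathcal P_j$ the first point of $\mathcal P_{j-1}\cap[s,s+T_j/2]$, if there is one. Then:

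- (P1) $\mathcal P_j\subset\mathcal P_{j-1}$, and distinct points of $\mathcal P_j$ are more than $T_j/2$ apart.
- (P2) The event $\{t\in\mathcal P_j\}$ depends only on $\omega$ in $[t-5bT_j,\,t]$.
- (P3) A given interval of $3bT_j$ integers misses $\mathcal P_j$ with probability at most $j/q$.

The first two follow from Lemma 1 by induction. For (P3), the first $2bT_j+1$ integers of the interval contain a point of $\mathcal Q_j$, except with probability $1/q$. Let $s$ be the first such point. The interval $[s,s+T_j/2]$ stays inside the given one and contains at least $3bT_{j-1}$ integers. Since $\mathcal P_{j-1}$ is independent of $\mathcal Q_j$, induction applies. By ergodicity, each $\mathcal P_j$ is almost surely unbounded above.

Define the *depth* at time $t$ by
$$h_t=(j+1)B\ \text{ if } t\in\mathcal P_j\setminus\mathcal P_{j+1},\ j<L;\qquad h_t=\infty\ \text{ if } t\in\mathcal P_L .$$

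**Step (2): The sequence.** Let $E_j$ be the span of the first $j$ unit vectors of $F^K$, and put $E_j^*=E_j\setminus E_{j-1}$. Independently of $\omega$ and of each other, take $v_{t,h}$ uniform on $E_h^*$ for $1\le h\le K$, and $\xi_t$ uniform on $F^\nu$.

The state $U_t$ is a $\nu\times K$ matrix, viewed as a list of columns. It is updated as follows.

- If $h_t=h<\infty$, put $u_t=U_{t-1}v_{t,h}$ and delete column $h$.
- If $h_t=\infty$, put $u_t=\xi_t$ and delete column $K$.

In both cases, insert $u_t$ as the first column to obtain $U_t$.

Given $\omega$ and $v$, each step preserves the uniform law on matrices. Starting from that law in the remote past therefore defines a stationary process. In it, $U_t$ is uniform and independent of $(\omega,v)$, and everything up to time $t$ is independent of the later variables $\omega,v,\xi$. In particular, $u_t$ is uniform.

By (P1), any $T$ consecutive steps include at most one of infinite depth. Their outputs thus span at most $K+1\le\ln^4k$ dimensions. It remains to prove (1).

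For this purpose we also run the update rule on *formal* vectors. Start from the unit vectors of $F^K$, and use a new basis vector $\epsilon_t$ in place of $\xi_t$. The actual list is the image of the formal list under the linear map $\hat U$ that extends $U_0$ by $\hat U\epsilon_t=\xi_t$. The formal list is always linearly independent.

Let $c_t$ be the formal output and $V_j(t)$ the span of the first $j$ formal columns. At finite depth $h$, the vector $c_t$ is uniform on $V_h(t-1)\setminus V_{h-1}(t-1)$. Also
$$V_j(t)=Fc_t+V_{j-1}(t-1)\quad(j\le h_t),\qquad V_j(t)=V_j(t-1)\quad(j\ge h_t). \tag{4}$$

**Step (3): A description of the future.** Put $N_0=0$. Call $t\ge1$ *new* if $N_{t-1}<K$ and $h_t>N_{t-1}$, and let $N_t$ count the new times in $[1,t]$. Let $\tau_j$ be the $(jB)$th new time, with $\tau_0=0$ and $\tau=\tau_L$.

In $(\tau_j,\tau_{j+1}]$ the new times are exactly the points of $\mathcal P_j$. Hence (P1) gives
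$$\tau_{j+1}\ge(B-1)T_j/2\ge5bT_{j+1}. \tag{5}$$
On this interval, the sets $\mathcal P_0,\dots,\mathcal P_j$ determine which times are new, and they determine the depths of all the other times. By (P2) and (5), these data depend only on $\omega_{>0}$. So do all depths after $\tau$.

Let $U'$ be the matrix whose $i$th column is the output at the $i$th new time. Let $\mathcal R$ consist of $\omega_{>0}$ together with the variables $v,\xi$ at all positive times that are not new. Then
$$\{u_t\}_{t\ge1}\ \text{ is a function of }(U',\mathcal R). \tag{6}$$

To see this, compute the first $N_t$ columns of $U_t$ recursively. At a new time they are the next column of $U'$, followed by the previous first $N_{t-1}$ columns. At any other time before $\tau$, the update involves only the first $N_{t-1}$ columns and data in $\mathcal R$. At time $\tau$ the whole list is known, and $\mathcal R$ determines the rest.

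Now condition on $(\omega,\mathcal R)$. Let $w_1,\dots,w_K$ be the formal outputs at the new times, and put $W_i=\operatorname{span}(w_1,\dots,w_i)$. Let $\Gamma$ be the linear map that sends the $i$th unit vector to $w_i$. Write $W_i^{[h]}$ for the $h$-dimensional member of the chain $W_i\subset W_i+E_1\subset W_i+E_2\subset\cdots$. Induction using (4) shows that
$$V_h(t)=W_i^{[h]}\qquad\text{when } t\le\tau,\ N_t=i,\ i\le h\le K.$$
Consequently, if the $i$th new time has finite depth $h$, then $w_i$ is conditionally uniform on $W_{i-1}^{[h]}\setminus W_{i-1}^{[h-1]}$.

If that depth is infinite, we may take $w_i$ uniform on $(W_{i-1}+F\epsilon_t)\setminus W_{i-1}$ in place of $\epsilon_t$. Its image under $\hat U$ is still a fresh uniform vector, so the joint law of $(U_0,U')$ is unchanged.

We now have $U'=\hat U\Gamma$, with $\Gamma$ injective and independent of $\hat U$. In particular, $U'$ is conditionally uniform. The law of $\Gamma$ has two invariances:

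- It is invariant under right multiplication by an invertible upper triangular matrix. Indeed, the conditional law of $w_i$ depends only on $W_{i-1}$, and it is invariant under nonzero scalars and under translations by $W_{i-1}$.
- It is invariant under left multiplication by an invertible map that preserves every $E_j$ and fixes every $\epsilon_t$. Such a map commutes with $W\mapsto W^{[h]}$.

It follows that $\mathrm P(\Gamma x=x')$ is constant over $(x,x')\in E_i^*\times E_j^*$.

**Step (4): The coefficient $\alpha(1)$.** Call $\omega$ *good* if $\mathcal P_j$ meets $[1,5bT_j]$ for every $1\le j\le L$. By (P3), this fails with probability at most $L^2/q$.

Suppose that $\omega$ is good and $1\le i\le K$. Then one of the first $i$ new times has depth greater than $i$. If $B$ does not divide $i$, the $i$th new time does. If $i=jB$, take a point of $\mathcal P_j\cap[1,\tau_j]$, which exists by (5).

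This implies $W_i\ne E_i$. Otherwise, let the $l$th new time, $l\le i$, have depth greater than $i$. We would have $W_{l-1}^{[i]}=E_i$, and therefore $w_l\notin E_i=W_i$, a contradiction.

Thus $2\dim(W_i\cap E_j)\le i+j-1$ for all $1\le i,j\le K$. The sum of $\mathrm P(\Gamma x=x')$ over $E_i^*\times E_j^*$ is at most $\mathrm E|W_i\cap E_j|\le q^{(i+j-1)/2}$. Its terms are equal, and there are at least $q^{i+j}/4$ of them. Summing their squares over all $i,j$ gives
$$\sum_{x,x'\in F^K\setminus\{0\}}\mathrm P(\Gamma x=x')^2\le 4K^2/q. \tag{7}$$

We pass from vectors to matrices by a Cauchy–Schwarz argument in the manner of Herz [12]. Fix a nontrivial additive character $\chi:F\to\{\pm1\}$. The characters of $\nu\times K$ matrices are
$$\chi_{\mathbf x}(U)=\chi\Big(\sum_{l=1}^\nu(Ux^l)_l\Big),\qquad \mathbf x=(x^1,\dots,x^\nu)\in(F^K)^\nu .$$
Since $\chi_{\mathbf x}(\hat U\Gamma)=\chi_{\Gamma\mathbf x}(\hat U)$, functions $\phi,\psi$ with values in $[0,1]$ satisfy
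$$\operatorname{Cov}(\phi(U_0),\psi(U'))=\mathrm E\sum_{\mathbf x\ne0}\hat\psi(\mathbf x)\,\hat\phi(\Gamma\mathbf x).$$
Here $\hat\phi$ is taken to be zero outside $(F^K)^\nu$.

Let $\Psi(x)^2$ be the sum of $\hat\psi(\mathbf x)^2$ over the tuples whose first nonzero entry is $x$, and define $\Phi$ likewise. The map $\Gamma$ sends these tuples injectively to tuples whose first nonzero entry is $\Gamma x$. By Cauchy–Schwarz, Parseval and (7),
$$|\operatorname{Cov}(\phi(U_0),\psi(U'))|\le\sum_{x,x'\ne0}\mathrm P(\Gamma x=x')\Psi(x)\Phi(x')\le2K/\sqrt q . \tag{8}$$

We now remove the conditioning. Let $D$ be an event of the past and $D'$ an event of $\{u_t\}_{t\ge1}$. In their covariance we may replace $1_D$ by its conditional expectation $\phi(\omega_{\le0},U_0)$. By (6), $1_{D'}=\psi(\mathcal R,U')$.

Given $(\omega,\mathcal R)$, both matrices are uniform. The conditional means of $\phi$ and $\psi$ are therefore functions of $\omega_{\le0}$ and of $\mathcal R$ respectively, so they are independent. For good $\omega$, the conditional covariance is bounded by (8). Hence, for large $k$,
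$$\alpha(1)\le 2K/\sqrt q+L^2/q\le q^{-1/3}. \tag{9}$$

**Step (5): Large lags.** Put $g_0=3b(3K+1)T_L$ and $g_1=g_0+5bT_L$. Then
$$g_1=O(b^5T)=o(k^{1/\beta}).$$

Restart the formal list of Step (2) at the beginning of an interval of $g_0$ steps. Call the interval *erasing* if $V_K\cap F^K=\{0\}$ at its end. This event depends only on $(\omega,v)$. When it occurs, the final formal columns are linearly independent modulo $F^K$. Given $(\omega,v)$, the final state is then independent of all states before the interval.

By (P3), the interval has at least $3K+1$ steps of infinite depth, except with probability $(3K+1)L/q$. Fix such a schedule and a nonzero $x\in F^K$. Define the height of $x$ to be the least $j$ with $x\in V_j$. By (4):

- A step of depth greater than the height raises the height by one, or removes $x$ from $V_K$ permanently.
- A step of smaller depth leaves the height unchanged.
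- A step of depth equal to the height $j$ lowers it by at least $i$ exactly when $c_t\in Fx+V_{j-i-1}$. This has conditional probability $q^{-i}$ for $0\le i<j$.

If $x$ remains in $V_K$, its total decrease $J$ is at least $2K+2$. On the other hand,
$$\mathrm E\,q^{J/2}\le(1+2q^{-1/2})^{g_0}\le2 .$$
Thus $x$ remains with probability at most $2q^{-K-1}$. By a union bound over $x$, the interval fails to be erasing with probability at most $(2+(3K+1)L)/q\le q^{-1/3}$.

Let $\ell>g_1$, and consider the intervals $(ig_1-g_0,\,ig_1]$ for $1\le i\le\lfloor(\ell-1)/g_1\rfloor$. By (P2), they are erasing independently of one another. If one of them is erasing, then $\{u_t\}_{t\le0}$ and $\{u_t\}_{t\ge\ell}$ are independent given $(\omega,v)$.

Moreover, the conditional law of the first sequence depends only on $(\omega,v)$ at times $t\le0$. Since $U_{\ell-1}$ is conditionally uniform, that of the second depends only on times $t\ge\ell-5bT_L>0$. These two conditional laws are independent. Therefore $\alpha(\ell)\le q^{-\lfloor(\ell-1)/g_1\rfloor/3}$.

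Combine this with (9), and use $\max\{1,x\}\ge(1+x^\beta)/2$. For all $\ell\ge1$,
$$\alpha(\ell)\le q^{-\frac13\max\{1,\,\ell/(2g_1)\}}\le2^{-k/6}\exp\Big(-\frac{k\ln2}{6(2g_1)^\beta}\,\ell^\beta\Big).$$
Since $g_1^\beta=o(k)$, this gives (1) for large $k$. ■

*Proof of Theorem 1:* We use the fact, familiar from low-degree testing [19], that a large space of polynomials has a small restriction to each subspace of low dimension.

Put $\theta=\beta\eta/2$, $\nu=\lceil d^\theta\rceil$ and $k=\lfloor d/(\nu+1)\rfloor$. Fix an integer $\Delta>A/\theta$. For large $d$ we have $\binom\nu\Delta\ge n$. Let $\mathscr L$ be the $F$-span of $n$ distinct squarefree monomials of degree $\Delta$ in $\nu$ variables. By the Schwartz–Zippel lemma, a nonzero member of $\mathscr L$ vanishes on at most a fraction $\Delta/q$ of $F^\nu$.

Both $F^\nu$ and $F^{\nu+1}$ can be identified with subsets of $\{0,1\}^d$. Functions on these subsets are extended by zero.

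Take $\{u_t\}$ from Theorem 3. Vanishing on a subspace of dimension at most $\ln^4k$ imposes at most $(\ln k)^{4\Delta}$ linear conditions on $\mathscr L$. Since $T=d^{1/\beta-\eta/2-o(1)}$ and $n\ge d^{1/A}$, we have $\lceil m_0/T\rceil(\ln k)^{4\Delta}<n$ for large $d$. Hence there is a polynomial $Q$, chosen as a function of $u_1,\dots,u_{m_0}$, such that
$$Q\in\mathscr L\setminus\{0\},\qquad Q(u_1)=\dots=Q(u_{m_0})=0. \tag{10}$$

**Part (a).** On $F^\nu\times F$ define $f_P(u,w)=1\{w=P(u)\}$, and let $\mathscr H=\{f_P:P\in\mathscr L\}$. Then $|\mathscr H|\le q^n\le e^{nd}$.

Suppose that $n+1$ points lie on the graph of one $P$. Evaluation at one of them is a linear combination of the evaluations at the others. Every graph through the other $n$ points therefore contains that point too. No $n+1$ points are shattered, so the pseudo-dimension is at most $n$.

Let $\zeta_t$ be IID and independent of $\{u_t\}$. Each is zero with probability $1/2$, and otherwise uniform on $F\setminus\{0\}$. For every $P$, the sequence
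$$x_t=(u_t,\,P(u_t)+\zeta_t),\qquad y_t=f_P(x_t)$$
is admissible.

Choose $P$ uniformly and independently, and let $m\le m_0$. By (10), replacing $P$ by $P+\lambda Q$, with $\lambda$ uniform in $F$, changes neither the data nor their joint law with $P$. If $Q(u)\ne0$, then $P(u)+\lambda Q(u)$ is uniform. Averaged over $\lambda$, the squared error at a test point with first component $u$ is therefore
$$\frac1q\sum_{w\in F}\frac{(\hat f(u,w)-1)^2+\hat f(u,w)^2}{2}\ge\frac14 .$$
The average risk is at least $(1-\Delta/q)/4\ge1/5$. Some fixed $P$ has at least this risk.

**Part (b).** Put $\sigma=\sqrt{m_0/(16m)}\le1/4$. For nonzero $P\in\mathscr L$, let $\tilde f_P$ equal $1$ on the zero set of $P$ and $\sigma$ on the rest of $F^\nu$. Let $\mathscr H$ consist of these functions and $0$.

If points are shattered by these zero sets, their evaluation functionals are linearly independent and have a nonzero common kernel. There are thus at most $n-1$ such points. Adding one function raises the pseudo-dimension by at most one, so $\mathscr H$ has pseudo-dimension at most $n$. Again $|\mathscr H|\le q^n$.

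Take IID uniform signs $y_t$ and IID uniform vectors $u_t'\in F^\nu$, independent of each other and of $\{u_t\}$. Put $x_t=u_t$ if $y_t=1$, and $x_t=u_t'$ otherwise. This sequence is admissible, and $f_\rho=0$.

For large $d$, the following hold together with probability at least $1/2$:

- At least $0.45m_0$ of $y_1,\dots,y_{m_0}$ equal $1$.
- $|\sum_{t\le m}y_t|\le2\sqrt m$.
- $Q(u_t')\ne0$ for all $t\le m$.

The first two follow from Chebyshev's inequality. The third fails with probability at most $m\Delta/q=o(1)$, because $k\ge d^{3/4}/4$. On this event,
$$m\big(\mathcal E_{\mathbf z}(\tilde f_Q)-\mathcal E_{\mathbf z}(0)\big)\le m\sigma^2+4\sigma\sqrt m-0.45(1-\sigma)^2m_0\le\frac{m_0}{16}+\sqrt{m_0}-\frac{m_0}{4}<0 .$$
Every minimizer is then nonzero, and so has norm at least $\sigma$. The risk is at least $\sigma^2/2$. ■

*Proof of Theorem 2:* Put $G_f(x,y)=(f(x)-y)^2-(f_\rho(x)-y)^2$. Then
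$$|G_f|\le4,\qquad \mathrm EG_f=\|f-f_\rho\|^2,\qquad \mathrm EG_f^2\le16\,\mathrm EG_f .$$
For a set $I$ of times, let
$$D_I=\sup_{f\in\mathscr H}\sum_{t\in I}\big(\mathrm EG_f-2G_f(z_t)\big).$$
Split $\{1,\dots,m\}$ into its nonempty residue classes $I$ modulo an integer $g$. The definition of $f_{\mathbf z}$ gives
$$\mathrm E\|f_{\mathbf z}-f_\rho\|^2\le2\mathcal A+\frac1m\sum_I\mathrm ED_I. \tag{11}$$

**Part (a).** For IID observations, $\mathrm ED_I\le Cn\ln(e|I|)$ with an absolute constant. This is the integrated form of Theorems 11.4 and 9.4 of [10].

Round each $y_t$ to a multiple of $1/m$. This changes $D_I$ by at most a constant, and the rounded observations take at most $H=2^d(2m+1)$ values. Summing over these values shows that the joint law of a rounded observation and the past at lag $g$ is within $H\alpha(g)$, in total variation, of the product law.

The rounded sample on $I$ is therefore within $mH\alpha(g)$ of an IID sample. With $g=\lceil C(d+\ln m)^{1/\beta}\rceil$, this distance is at most $1/m$. Since $|D_I|\le12m$, we obtain $\mathrm ED_I\le Cn\ln m$. Now (11) gives (2).

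**Part (b).** The functions $G_f$ and $G_f^2$ lie in a space of bounded functions of dimension $H\le2(p+2)^4$. Choose an Auerbach basis $\{\varphi_j\}$ of this space for the supremum norm, so that the basis functions and their coordinate functionals have norm one. With $\mathscr F_t=\sigma(z_s:s\le t)$, put
$$\delta_t=\sum_j\big|\mathrm E(\varphi_j(z_t)\mid\mathscr F_{t-g})-\mathrm E\varphi_j\big| .$$
For $g=\lceil C(\ln pm)^{1/\beta}\rceil$ we have $\mathrm E\delta_t\le4H\alpha(g)\le1/m$.

Take $\lambda=1/32$. The function $-\lambda G_f+\lambda^2G_f^2$ has supremum norm at most $1$ and mean at most $-\lambda\mathrm EG_f/2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathrm E\big(e^{-\lambda G_f(z_t)}\mid\mathscr F_{t-g}\big)\le\exp(-\lambda\mathrm EG_f/2+\delta_t).$$
Iterating along $I$ gives
$$\mathrm E\exp\sum_{t\in I}\Big[\tfrac\lambda2\big(\mathrm EG_f-2G_f(z_t)\big)-\delta_t\Big]\le1 .$$

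Sum this inequality over a $2\varepsilon$-net in $\mathscr H$ of size at most $\mathscr N(\mathscr H,\varepsilon)$, and apply Jensen's inequality. Passing from the net to $\mathscr H$ yields
$$\mathrm ED_I\le64\big(1+\ln\mathscr N(\mathscr H,\varepsilon)\big)+C\varepsilon|I| .$$
Now (11) gives (3). ■

*Proof of Corollary 1:* Choose $0<\eta\le1/2$ so that $1/r+(1/\beta-1-\eta)/s\ge1/\kappa$. For large $j$, let $\mathscr H_j$ be the set from Theorem 1(a) with
$$d=d(j)=\lceil2^{j/s}\rceil,\qquad n=n(j)=\lceil2^{j/r-j/s}\rceil .$$
Regard its members as functions of the first $d(j)$ coordinates of $X=\{0,1\}^{\mathbb N}$. Put $\Theta=\{0\}\cup\bigcup_j2^{-j}\mathscr H_j$.

The levels up to $j$, together with $0$, form a $2^{-j}$-net of $\Theta$. This net has at most $\exp(C2^{j/r})$ elements and lies in a space of dimension $2^{d(j)}$. The bounds on covering numbers and widths follow.

Given $m$, take the least available $j$ with $n(j)d(j)^{1/\beta-\eta}\ge m$. Then $2^{-j}\ge cm^{-\kappa}$. For regressors in $2^{-j}\mathscr H_j$, clipping an estimator to $[0,2^{-j}]$ does not increase its error and bounds that error by $2^{-j}$. Theorem 1(a), rescaled, therefore gives $\mathrm E\|f_\rho-\hat f\|\ge2^{-j}/5$ for some admissible sequence. ■
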